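# Branching Poisson-MNL Bandit: Nearly Optimal Joint Assortment and Pricing When Customers Bring Customers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When buyers return and refer others, today's assortment and prices determine tomorrow's traffic. A mistake then compounds, and it also reduces the data available to correct it. We add this feedback to the Poisson-MNL bandit and determine, up to logarithmic factors, the minimax fraction of revenue lost against the optimal dynamic policy. Let $D$ be the number of unknown parameters, $\Lambda$ the inflow of fresh contacts per period, and $m^*$ the largest achievable reproduction number. For $m^*<1$, the lost fraction vanishes at rate $T^{-1/2}$. For $m^*\ge1$, it does not vanish. It levels off at $D/\sqrt\Lambda+D(m^*-1)$, even when revenue grows exponentially. One policy, which does not know $m^*$, attains these rates and the transition between them. In a growing market with $D\le\Lambda\ll D^2$, the best guaranteed share of revenue is exponentially small, and we determine its exponent up to logarithmic factors.

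## 1. Introduction

Cai et al. (2026) introduced the Poisson-MNL bandit. A seller posts one assortment and one price vector per period, and this decision governs both the number of visitors and their multinomial logit (MNL) choices. Every period starts afresh, and the fraction of revenue lost to learning decays roughly as $T^{-1/2}$. They leave open the case in which arrivals also depend on earlier decisions.

A basic source of such dependence is that buyers come back and bring others. We let each period's audience consist of $\Lambda$ fresh contacts plus the contacts left by the previous period's buyers. The audience is then a branching process with immigration, whose unknown reproduction number depends on the seller's decision.

This feedback has two opposing effects. A customer lost to an experiment takes all her descendants with her, so an early error can remain costly forever. But a growing audience supplies data at a growing rate. We ask how much revenue a seller can keep while learning, and when growth is fast enough to pay for its own data.

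Our contributions are the following.

1. **The minimax loss in every growth regime.** Theorems 1 and 2 give the rates in Table 1. At and above criticality, the logarithmic factors in our upper bound stay bounded as $T\to\infty$.

2. **A policy that learns what a customer is worth.** The optimal policy builds its audience first and harvests it later. The present value of a contact therefore depends on decisions that will be used only in the future. We show that errors in this value have a second-order effect over the horizon, so a short initial study suffices.

3. **A threshold at $\Lambda\approx D^2$.** With a smaller inflow, the audience can stall because the seller lacks data, while the data stay scarce because the audience has stalled. For $\Lambda\ge D$ and small $m^*-1>0$, Theorem 3 shows that the best guaranteed long-run share of revenue is, up to constant factors,
$$\exp\{-\tilde\Theta(D^2/\Lambda+D(m^*-1))\}.$$

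**Table 1.** Minimax fraction of revenue lost, capped at one and up to logarithmic factors.

| Regime | Order of optimal revenue | Fraction lost |
|---|---|---|
| Subcritical: $m^*\le1-1/T$ | $\Lambda T/(1-m^*)$ | $D/\sqrt{\Lambda(1-m^*)T}+D/T$ |
| Critical: $m^*$ within $1/T$ of $1$ | $\Lambda T^2$ | $D/\sqrt\Lambda+D/T$ |
| Supercritical: $m^*\ge1+1/T$ | $\Lambda(m^*)^T/(m^*-1)^2$ | $D/\sqrt\Lambda+D(m^*-1)$ |

### 1.1 Related Literature

*Dynamic assortment and pricing.* Traffic is exogenous in MNL bandits (Agrawal et al. 2019) and their extensions to joint pricing (Miao and Chao 2021, Zhang et al. 2026). The closest work is Cai et al. (2026), whose arrival and choice models we adopt. They allow i.i.d. product features, whereas ours are fixed. Agrawal et al. (2021) study learning under Bass diffusion, where the total market size is given.

*Bandits with feedback.* In bandits with memory, rewards depend on a window of past actions (Ann et al. 2026, Liu and Jia 2026). In Shah et al. (2018), past rewards change the types of later users. These learners receive one observation per round whatever they have done before.

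*Branching processes.* The linear value recursion for controlled branching processes is classical (Pliska 1976). So is the change in estimation rates at criticality (Wei and Winnicki 1990). Du and Chen (2022) study episodic learning on branching trajectories, with a separate action at each node. Their upper bounds assume reproduction at most one, and they show that additive regret is otherwise exponential. We have one trajectory and one action for the whole population, and we measure relative loss. We know of no earlier minimax rates for this setting.

### 1.2 Notation

The positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the model constants $(K,I,\bar w,p_l,p_h)$ defined below. We write $\mathbb E_t$ and $\mathrm{Var}_t$ for moments given the history and the decision of period $t$. When a period $t$ is under discussion, $s=T-t$.

### 1.3 Outline

Section 2 sets up the model and Section 3 gives the policy. Section 4 states the three theorems and proves the main upper bound. The remaining proofs are in the Electronic Companion.

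## 2. Problem Formulation

### 2.1 Choice Model with Branching Poisson Arrival

In period $t\le T$, the seller sees an audience of size $W_t$ and picks an action $a_t=(S_t,p_t)\in\mathcal A$. Initially $W_1=\Lambda\ge1$.

*Arrivals.* The number of visitors is Poisson with mean $W_t\lambda(a_t)$, where $\lambda(a)=\exp(\theta^\top x(a))$.

*Choices.* Each visitor independently buys $j\in S$ with probability
$$q_j(a)=\frac{\exp(v^\top z_j-p_j)}{1+\sum_{k\in S}\exp(v^\top z_k-p_k)},$$
and buys nothing with the remaining probability $q_0(a)$.

*Returns and referrals.* Each buyer independently leaves a $\mathrm{Binomial}(I,\rho(a))$ number of contacts, where $I\ge1$ and $\rho(a)=1/(1+e^{-\psi^\top y(a)})$. If $Z_t$ contacts are left in total, then
$$W_{t+1}=\Lambda+Z_t .$$

The seller observes each visitor's choice and number of contacts. The features $x,z,y$ are known. The parameter $w=(\theta,v,\psi)\in\mathbb R^D$ is unknown, with true value $w^*$. Deleting $Z_t$ recovers the dynamics of Cai et al. (2026).

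The revenue and the reproduction number per unit of audience are
$$g(a)=\lambda(a)\sum_{j\in S}p_jq_j(a),\qquad m(a)=I\rho(a)\lambda(a)(1-q_0(a)).$$
A subscript $w$ means that a quantity is evaluated at $w$ instead of $w^*$. Since $Z_t$ is compound Poisson,
$$\mathbb E_tW_{t+1}=\Lambda+m(a_t)W_t,\qquad \mathrm{Var}_tW_{t+1}\le I\,m(a_t)W_t. \tag{1}$$

### 2.2 Retailer's Objective and Regret

A policy $\pi$ earns $\mathrm{Rev}^\pi=\mathbb E\sum_{t\le T}W_tg(a_t)$. Let $\mathrm{OPT}$ be the largest revenue of any history-dependent policy that knows $w^*$. Because $\mathrm{OPT}$ may be linear, quadratic or exponential in $T$, we use the relative regret
$$\mathcal R^\pi(T)=1-\mathrm{Rev}^\pi/\mathrm{OPT}.$$

Put $m^*=\max_am(a)$. Define the memory $H$ and the effective horizon $L$ by
$$H=\min\Big\{T,\Big\lceil\frac1{|m^*-1|}\Big\rceil\Big\},\qquad L=\begin{cases}T,&m^*\le1,\\ H,&m^*>1.\end{cases}$$
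The three rates in Table 1 are cases of
$$\eta=\eta_0+\frac DL,\qquad\text{where}\quad \eta_0=D\sqrt{\frac H{\Lambda L}}.$$

### 2.3 Assumptions

**Assumption 1.** The set $\mathcal A$ is finite. Every action has $1\le|S|\le K$ and prices in $[p_l,p_h]$, where $p_l>0$.

**Assumption 2.** The parameter lies in $\mathcal W=\{w:\|\theta\|,\|v\|,\|\psi\|\le\bar w\}$. All features have norm at most $2$, and $x(a)\ne0$.

No bound depends on $|\mathcal A|$, so price grids may be arbitrarily fine. No eigenvalue or identifiability condition is imposed. The assumptions give $g,m\asymp1$, and we write $0<g_-\le g\le g_+$.

### 2.4 The Value of a Contact

Define $V_0=0$ and
$$V_{s+1}=\max_a\{g(a)+m(a)V_s\},$$
with maximizer $a_s^*$. Let $\Delta_t=V_{s+1}-g(a_t)-m(a_t)V_s\ge0$, and put
$$X_t=W_tV_{s+1}+\Lambda\sum_{i\le s}V_i,\qquad X_{T+1}=0.$$
By (1), $\mathbb E_tX_{t+1}=X_t-W_tg(a_t)-W_t\Delta_t$. Summing over $t$ shows that playing $a^*_{T-t}$ is optimal and that
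$$\mathrm{OPT}=\Lambda\sum_{s\le T}V_s,\qquad \mathrm{OPT}-\mathrm{Rev}^\pi=\mathbb E\sum_{t\le T}W_t\Delta_t. \tag{2}$$

We rank actions by net growth per unit of revenue:
$$\kappa(a)=\frac{m(a)-1}{g(a)},\qquad\kappa^*=\max_a\kappa(a),\qquad\mathrm{gap}(a)=\kappa^*-\kappa(a).$$
Also define
$$h_s=\sum_{0\le i<s}(m^*)^i,\quad G_s=V_{s+1}-V_s,\quad\beta_s=1+\kappa^*V_s,\quad\omega_s=\frac{\beta_s}{V_s}=\kappa^*+\frac1{V_s},$$
with $\omega_0=\infty$. The next lemma shows that $\omega_s$ bounds the gap worth accepting when $s$ periods remain.

**Lemma 1.**

(a) We have $V_s\asymp h_s$, $\mathbb EW_t\le\Lambda h_t$, $\mathrm{OPT}\asymp\Lambda Lh_T$ and $\Lambda h_th_{T-t}\lesssim\mathrm{OPT}$. Moreover, $h_s\asymp\min(s,H)$ for $s\le L$, and $h_{T-t+1}\asymp h_T$ for $t\le\lceil L/2\rceil$.

(b) We have $G_s\asymp\beta_s\asymp\beta_{s+1}>0$ and $m(a_s^*)\le G_{s+1}/G_s$. For $i\le s$, $\beta_s\lesssim(m^*)^{s-i}\beta_i$.

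(c) The numbers $\kappa^*$ and $m^*-1$ have the same sign and order. The sequence $\omega_s$ decreases, and $\omega_s+|\kappa^*|\asymp1/\min(s,H)$ for $1\le s\le T$.

(d) Let $\kappa^*+u>0$. Every maximizer of $m+ug$ has gap at most $\kappa^*+u$. Any action $a$ falls short of the maximum by at most $g_+(\kappa^*+u+\mathrm{gap}(a))$.

## 3. Algorithm

The policy, called BPMNL, has two stages. Stage 1 discards actions with a large gap early, because one late trial of such an action can cost a constant fraction of all revenue. It also estimates the values $V_s$. Stage 2 freezes these estimates and learns the best action for each period. Both stages use the same estimator.

### 3.1 Likelihood Function and Trackers

A visitor's record $o$ is either $0$, for no purchase, or a pair consisting of a product and a number of contacts. Within a period, the counts of the different records are independent Poisson variables. Write their means as $W_t\nu_{w^*,a_t}(o)$. Define
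$$M(a)=C\,\mathrm{diag}\Big(x(a)x(a)^\top,\ \sum_{j\in S}z_jz_j^\top,\ y(a)y(a)^\top\Big),\qquad|u|_a^2=u^\top M(a)u,$$
with $C$ large enough that $g_w(a)$, $m_w(a)$ and $\kappa_w(a)$ are $1$-Lipschitz in $w$ for $|\cdot|_a$. For $\mathcal C\subseteq\mathcal A$, put $\|u\|_{\mathcal C}=\max_{a\in\mathcal C}|u|_a$.

A *tracker* $\mathsf T(\mathcal C,w_0,\bar r,r,\delta')$ improves an estimate $w_0\in\mathcal W$ from accuracy $\bar r$ to accuracy $r\le\bar r$. It is a "knows what it knows" learner in the sense of Li et al. (2008). Its parameters are
$$J=CD\log(2D\bar r/r),\qquad B=C\big(J+\log(1/\delta')\big)/r^2 .$$

- **Initialization.** Take a maximal $(cr/\sqrt J)$-separated subset $\mathcal N$ of $\{w\in\mathcal W:\|w-w_0\|_{\mathcal C}\le\bar r\}$, in the seminorm $\|\cdot\|_{\mathcal C}$. By John's theorem, choose $Q\succeq0$ with $u^\top Qu\le\|u\|^2_{\mathcal C}\le D\,u^\top Qu$. Set $\Gamma=r^2Q/(8\bar r^2)$.
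- **Update.** Call $a\in\mathcal C$ *resolved* if $M(a)\preceq\Gamma$. The tracker is fed a period only if $a_t$ is unresolved. It keeps each visitor independently with probability $\min(1,B/W_t)$. It adds $\alpha_tM(a_t)$ to $\Gamma$, where $\alpha_t=\min(1,W_t/B)$.
- **Estimate.** The estimate $\hat w$ maximizes the likelihood of the kept records over $\mathcal N$.

**Lemma 2.** The periods fed to a tracker always satisfy $\sum_t\alpha_t\le J$. If $\|w_0-w^*\|_{\mathcal C}\le\bar r$, then with probability at least $1-\delta'$, at all times every resolved action satisfies $|\hat w-w^*|_a\le r$.

In particular, at most $J$ fed periods have $W_t\ge B$. The other fed periods have total audience at most $JB$.

### 3.2 Stage 1: Screening and Valuation

The policy takes a confidence parameter $\delta\in(0,1/2]$. We fix a small constant $c_0\le1/4$, then the constant $C_1$ of Lemma 4, and then a small constant $c_1\le1/4$. Put
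$$\zeta=\min\{c_1,(D^2/\Lambda)^{1/4}\},\qquad\varepsilon_l=2^{-l}\varepsilon_0,$$
where $\varepsilon_0$ is a constant upper bound on $|w|_a$, $2|\kappa_w(a)|$ and $2m_w(a)$.

Start from $\mathcal A_0=\mathcal A$, $\hat w_{-1}=0$ and $\hat\kappa_{-1}=0$. Level $l=0,1,\dots$ runs the tracker $\mathsf T(\mathcal A_l,\hat w_{l-1},2\varepsilon_l,r_l,\delta_l)$, where
$$r_l=c_0\min\Big\{\varepsilon_l,\ \zeta\sqrt{\varepsilon_l(\varepsilon_l+|\hat\kappa_{l-1}|)}\Big\},\qquad\delta_l=\frac{\delta^2}{(1+\min\{l,|l-\log_2T|\})^2}.$$
In each period, offer an unresolved action and feed the tracker. When no such action remains, the level is complete. Record the estimate $\hat w_l$ and set
$$\hat\kappa_l=\max_{a\in\mathcal A_l}\kappa_{\hat w_l}(a),\qquad\mathcal A_{l+1}=\{a\in\mathcal A_l:\kappa_{\hat w_l}(a)\ge\hat\kappa_l-\varepsilon_l\}.$$

*Valuation.* Let $k$ be the last completed level. For each action $a$, let $l=l(a)$ be the last level up to $k$ with $a\in\mathcal A_l$, and put
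$$\underline g(a)=g_{\hat w_l}(a)-r_l,\qquad\underline m(a)=m_{\hat w_l}(a)-r_l.$$
Both are at least a positive constant, since $c_0$ is small. Define $\underline V_0=0$ and
$$\underline V_{s+1}=\max_a\{\underline g(a)+\underline m(a)\underline V_s\},\qquad\hat\omega_s=\hat\kappa_k+r_k+\frac1{\underline V_s},\qquad\varepsilon^\#=\max\{\varepsilon_k,\zeta^2|\hat\kappa_k|\}.$$

*Stopping.* Once level $0$ is complete, Stage 2 begins in the first period $\tau$ at whose start $\hat\omega_{T-\tau}\ge C_1\varepsilon^\#$.

### 3.3 Stage 2: Layered Elimination with Frozen Values

Freeze $k$, $\underline V$ and $\hat\omega$. Let $j(\omega)$ be the largest $j\le k$ with $\varepsilon_j\ge\omega$, or $0$ if there is none. Put $\Omega=\hat\omega_{T-\tau}/(\zeta^2\delta)$ and $j_0=j(\Omega)$. For each $l>j_0$, keep a new tracker
$$\mathsf T_l=\mathsf T(\mathcal A_{j_0},\hat w_{j_0},\varepsilon_{j_0},\varepsilon_l,\delta^22^{j_0-l}).$$

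If $s=0$ or $\hat\omega_s>\Omega$, offer any action in $\mathcal A_k$. Otherwise put $\hat u=1/\underline V_s$, $j=j(\hat\omega_s)$ and $\mathcal C=\mathcal A_j$. Then, for $l=j+1,j+2,\dots$:

1. If some action in $\mathcal C$ is unresolved for $\mathsf T_l$, offer it, feed $\mathsf T_l$ and end the period. We say that the period has level $l$.
2. Otherwise, estimate $m+\hat ug$ using $\mathsf T_l$. Delete from $\mathcal C$ the actions more than $2(1+\hat u)\varepsilon_l$ below the best.

The loop ends because $M(a)\ne0$ and the initial matrix of $\mathsf T_l$ tends to zero as $l$ grows. The layering follows Auer (2002), with unboundedly many layers as in He et al. (2021).

## 4. Regret Analysis

### 4.1 Regret Bound

**Theorem 1.** Under Assumptions 1 and 2, for all $T\ge1$, $\Lambda\ge1$ and $\delta\in(0,1/2]$, BPMNL satisfies
$$\mathcal R^\pi(T)\le C\iota^3\Big(D\sqrt{\frac H{\Lambda L}}+\frac DL+\delta\Big),\qquad\iota=\log\frac{D\Lambda}\delta+\log\log\big(3\min\{H,T/H\}\big).$$

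**Remark 1.** The choice $\delta=1/(2T)$ gives all of Table 1. If $m^*\ge1$, the choice $\delta=1/(2\Lambda)$ already suffices. Then $\iota$ stays bounded as $T\to\infty$, because either $H=T$ or $H$ is bounded. The guarantee therefore remains informative at arbitrarily long horizons.

**Remark 2.** The critical rate has a simple interpretation. After $t$ periods, the seller has seen about $\Lambda t^2$ visitors and can optimize $m$ to within about $D/(t\sqrt\Lambda)$. Over the next $t$ periods this error compounds to $D/\sqrt\Lambda$, whatever $t$ is.

### 4.2 Proof of Theorem 1

We bound in turn the effect of estimation failures, the valuation error, and the regret of each stage. The following lemma controls the audience.

**Lemma 3.** The following hold under any policy.

(a) $\|\max_tX_t\|_{L^2}\lesssim\mathrm{OPT}$. Also, $Y^*=\max_{t\le T}(m^*)^{T-t}W_t$ satisfies $\|Y^*\|_{L^2}\lesssim\Lambda h_T$. In particular, $\|W_t\|_{L^2}\lesssim\Lambda h_t$.

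(b) Let $B>0$, $\phi_B(x)=x^2/(x+B)$, $\alpha=\min(1,W_t/B)$ and $m=m(a_t)$. Then $0\le W_t-\phi_B(W_t)\le\alpha B$, and
$$\mathbb E_t\phi_B(W_{t+1})\le m\,\phi_B(W_t)+C\alpha\big(\Lambda+(m-1)_+B\big).$$

Since $\mathcal R^\pi\le1$, we may assume that $\eta+\delta$ is below a small constant. Put $\bar\varepsilon=(\eta_0+\delta)/H$. The definition of $\zeta$ and the inequality $H\le L$ give
$$\zeta^2H/L\le\eta_0,\qquad\eta_0^2/\zeta^2\lesssim\eta_0,\qquad\log(1/\zeta)\lesssim\iota. \tag{3}$$

The *cost* of a set of periods, or of a term in a bound on $\Delta_t$, is its contribution to (2) divided by $\mathrm{OPT}$. By Lemma 1(a),
$$\text{a deterministic term }b_s\text{ has cost}\ \lesssim\sum_sb_s/L. \tag{4}$$

#### 4.2.1 Bounding the Effect of Estimation Failures

Let $\varsigma$ be the first period at whose start some tracker has violated the accuracy conclusion of Lemma 2. Trackers started before the first violation have valid inputs. A union bound therefore gives $\mathbb P(\varsigma\le T)\lesssim\delta^2$. By Lemma 3(a) and Cauchy–Schwarz,
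$$\mathbb E\sum_{t\ge\varsigma}W_t\Delta_t\le\mathbb E[X_\varsigma;\ \varsigma\le T]\lesssim\delta\,\mathrm{OPT}.$$

From now on we consider only periods before $\varsigma$. Since $r_l\le\varepsilon_l/4$, induction on $l$ gives
$$\{\mathrm{gap}\le\varepsilon_l\}\subseteq\mathcal A_l\subseteq\{\mathrm{gap}\le3\varepsilon_l\},\quad|\hat\kappa_l-\kappa^*|\le r_l,\quad\varepsilon_l+|\hat\kappa_{l-1}|\asymp\varepsilon_l+|\kappa^*|. \tag{5}$$
Also $\underline V_s\le V_s$, the sequence $\hat\omega_s$ is nonincreasing, and
$$\omega_s\le\kappa^*+1/\underline V_s\le\hat\omega_s,\qquad|\kappa^*|\le2\varepsilon^\#/\zeta^2. \tag{6}$$

#### 4.2.2 Bounding the Valuation Error

**Lemma 4.** Let $1\le s\le T$ satisfy $\omega_{s-1}\ge\varepsilon^\#$, and put $\chi_s=V_s/\underline V_s-1$.

(i) If $\kappa^*<0$, then $\beta_s\gtrsim\zeta^2$ and $\chi_s\le\zeta\sqrt{\beta_s}$.

(ii) If $\kappa^*\ge0$, then $\chi_s/(1+\chi_s)\le\zeta(1+s/H)$ and $\underline V_s\gtrsim\min(s,H)e^{cs/H}$.

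(iii) In both cases, $\hat\omega_s\le(C_1-1)\omega_s+\varepsilon^\#$, where $C_1>1$ does not depend on $c_1$.

Suppose some $i\le T-\tau$ had $\omega_i<\varepsilon^\#$. Applying (iii) to the smallest such $i$ would give $\hat\omega_{T-\tau}\le\hat\omega_i<C_1\varepsilon^\#$, contrary to the stopping rule. Hence Lemma 4 applies throughout Stage 2, and
$$\varepsilon^\#\le\omega_s\le\hat\omega_s\le C_1\omega_s\qquad(1\le s\le T-\tau). \tag{7}$$

#### 4.2.3 Bounding the Regret of Stage 1

In a period at level $l\ge1$ the stopping test has failed, so $\omega_s\lesssim\varepsilon_l+\zeta^2|\kappa^*|$. If $\kappa^*\ge0$, then $\kappa^*\le\omega_s\lesssim\varepsilon_l$, because $c_1$ is small. If $\kappa^*<0$, then $|\kappa^*|V_s<1$, so either $\omega_s\lesssim\varepsilon_l$ or $\beta_s\le C\zeta^2$. Lemma 1(c,d) and (5) now give
$$\Delta_t\lesssim h_T\varepsilon_l+\beta_s\mathbf 1\{\beta_s\le C\zeta^2\},\qquad(m(a_t)-1)_+\lesssim\varepsilon_l,\qquad\varepsilon_l+|\kappa^*|\gtrsim1/H. \tag{8}$$
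These bounds are immediate at level $0$.

The indicator term occurs only if $\kappa^*<0$. By Lemma 1(b), it sums to $O(\zeta^2H)$, so it costs $O(\eta_0)$.

Levels with $\varepsilon_l<\bar\varepsilon$ also occur only if $\kappa^*<0$, since otherwise $\varepsilon_l\gtrsim\omega_s\gtrsim1/H$. In that case $h_T\le H$ and $L=T$. By (4), the term $h_T\varepsilon_l$ from these levels costs $O(\eta_0+\delta)$.

The other periods of Stage 1 form an initial segment $t<\tau'$. Here the audience may far exceed what the tracker needs, and we control the excess with Lemma 3(b). Let $B_l$ be the parameter $B$ at level $l$. For a period at level $l$, put
$$\bar B_t=\sum_{j\le l}B_j,\qquad\bar\alpha_t=\min(1,W_t/\bar B_t),\qquad\phi_t=\phi_{\bar B_t}(W_t),$$
and set $\phi_t=0$ for $t\ge\tau'$.

The sequence $\bar B_t$ is nondecreasing, and $\phi_B$ decreases in $B$. Also $\Delta_t\le V_{s+1}-m(a_t)V_s$. Therefore
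$$\phi_t\Delta_t\le\phi_tV_{s+1}-V_s\mathbb E_t\phi_{t+1}+Ch_T\bar\alpha_t(\Lambda+\varepsilon_l\bar B_t).$$
The first two terms telescope in expectation to at most $\Lambda V_T$. The rest of the audience satisfies $W_t-\phi_t\le\bar\alpha_t\bar B_t$, and we apply (8) to it.

By Lemma 2, the $\bar\alpha_t$ sum to $O(D\iota)$ at each level. Moreover, $\sum_l\varepsilon_l\sum_{j\le l}B_j\le2\sum_l\varepsilon_lB_l$. Apart from the indicator term, the regret of the segment is thus at most
$$Ch_TD\iota\ \mathbb E\sum_l(\Lambda+\varepsilon_lB_l), \tag{9}$$
where the sum is over the levels played in the segment.

These levels satisfy $l\le\log_2H+C\iota$ and $\log(1/\delta_l)\lesssim\iota+|l-\log_2H|$. By (5) and (8),
$$\varepsilon_lB_l\lesssim\big(D\iota+|l-\log_2H|\big)\Big(\frac1{\varepsilon_l}+\frac{\min(H,1/\varepsilon_l)}{\zeta^2}\Big).$$
Hence $\sum_l\varepsilon_lB_l\lesssim D\iota/\bar\varepsilon+D\iota^2H/\zeta^2$. Dividing (9) by $\Lambda Lh_T$ gives a cost of order at most
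$$\frac{D\iota(\iota+\log H)}L+\iota^2\eta_0+\frac{\iota^3\eta_0^2}{\zeta^2}.$$
If $L\le(D/\delta)^2$, then $\log H\le2\iota$. Otherwise $D\log H/L\le D/\sqrt L\le\delta$. By (3), Stage 1 costs $O(\iota^3(\eta+\delta))$.

#### 4.2.4 Bounding the Regret of Stage 2

The last period costs $O(1/L)$, so let $s\ge1$. By (6), (7) and Lemma 1(c), $\omega_{T-\tau}\gtrsim\zeta^2/H$. Hence $\Omega\gtrsim1/(\delta H)$. Note also that $\varepsilon_{j(\omega)}\le2\omega$ whenever $\omega\ge\varepsilon_k$.

Every action offered in Stage 2 has gap $O(\omega_s)$, so $\Delta_t\lesssim\beta_s$. Fix a large constant $C_2$. The periods with $s\le C_2\delta H$ have $\beta_s\lesssim1$ and cost $O(\delta)$.

In the other periods, Lemma 1(c) gives $\hat\omega_s\le C/(C_2\delta H)\le\Omega$, so the loop runs. If there is any such period, then
$$\varepsilon_{j_0}\le2\Omega\lesssim1/(\zeta^2\delta^2H). \tag{10}$$

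Let $\Phi(u)=\max_a\{m(a)+ug(a)\}$. By Lemma 1(d), (5) and (6), the set $\mathcal A_j$ contains the maximizers at $\hat u$. All its members are within $O(\varepsilon_j)$ of $\Phi(\hat u)$. The deletion at level $l$ keeps the maximizers and leaves only actions within $4(1+\hat u)\varepsilon_l$ of $\Phi(\hat u)$. A period of level $l$ therefore satisfies
$$m(a_t)+\hat ug(a_t)\ge\Phi(\hat u)-C\varepsilon_l,\qquad\varepsilon_l\le\hat\omega_s.$$

The true weight is $u_s=1/V_s$, and $\hat u=(1+\chi_s)u_s$. The function $\Phi$ is convex, and its second derivative is a measure $\mu$ of total mass at most $g_+$. Since $m(a_t)+ug(a_t)$ is affine in $u$,
$$m(a_t)+u_sg(a_t)\ge2\Phi(\hat u)-\Phi(2\hat u-u_s)-C\varepsilon_l.$$
Subtracting this from $\Phi(u_s)$ and multiplying by $V_s$ gives
$$\Delta_t\le CV_s\varepsilon_l+\chi_s\,\mu\big([u_s,(1+2\chi_s)u_s]\big). \tag{11}$$

**(a) The valuation term.** Consider an interval of indices on which $\chi_s\le\bar\chi$ and $\omega_s\ge\underline\omega$. By Lemma 1(b), $\log(u_s/u_{s+1})\gtrsim\underline\omega$. Each point therefore lies in $O(1+\bar\chi/\underline\omega)$ of the intervals $[u_s,(1+2\bar\chi)u_s]$, and
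$$\sum_s\bar\chi\,\mu\big([u_s,(1+2\bar\chi)u_s]\big)\lesssim\bar\chi+\bar\chi^2/\underline\omega. \tag{12}$$
This is the sense in which valuation errors are of second order.

If $\kappa^*<0$, split the indices into the $O(\iota)$ blocks on which $\beta_s\in(2^{-i-1},2^{-i}]$. On each block take $\bar\chi=\zeta2^{-i/2}$ and $\underline\omega\asymp2^{-i}/H$.

If $\kappa^*\ge0$, use the single block $s\le s_0=CH\log(1/\zeta)$. Lemma 4(ii) and the smallness of $c_1$ allow $\bar\chi\lesssim\zeta\iota$, and $\underline\omega\asymp1/H$.

In both cases the bounds in (12) are deterministic and total $O(\iota+\iota^2\zeta^2H)$. They cost $O(\iota^2\eta)$.

It remains to treat $\kappa^*\ge0$ and $s>s_0$, in which case $L=H$. Here $\chi_s\lesssim h_se^{-cs/H}/H$, and $h_s\mathbb EW_t\lesssim\mathrm{OPT}$. The cost is $O(e^{-cs_0/H})=O(\zeta^2)=O(\eta_0)$.

**(b) The learning term $V_s\varepsilon_l$.** The parameters of $\mathsf T_l$ satisfy $J_l\lesssim D(\iota+l-j_0)$ and $B_l\lesssim D(\iota+l-j_0)/\varepsilon_l^2$. We divide the periods into three classes.

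*Periods with $W_t\ge B_l$.* There are at most $J_l$ of these at level $l$. Using $\beta_s\lesssim(m^*)^s$, (7) and $\varepsilon_{j_0}\le2\Omega$,
$$W_tV_s\varepsilon_l=W_t\beta_s\frac{\varepsilon_l}{\omega_s}\lesssim Y^*\min\Big\{1,\frac{2^{j_0-l}}{\zeta^2\delta}\Big\}.$$
Their sum is $O(D\iota^2Y^*)$. By Lemma 3(a), they cost $O(\iota^2D/L)$.

*Periods with $\varepsilon_l\le\bar\varepsilon\sqrt{h_s/h_T}$.* These contribute at most
$$C\bar\varepsilon\Lambda\sum_th_th_s\sqrt{h_s/h_T}\lesssim\bar\varepsilon H\cdot\mathrm{OPT}.$$
When $L=T$, this follows from $h_s\lesssim H$. Otherwise it follows from $\Lambda h_th_s\lesssim\mathrm{OPT}$ and $h_s/h_T\le(m^*)^{-t}$. The cost is $O(\eta_0+\delta)$.

*All other periods.* At level $l$, these have total audience at most $J_lB_l$ and satisfy $h_s\le h_T\min(1,\varepsilon_l^2/\bar\varepsilon^2)$. By (10), $l-j_0\le C\iota+\log_2(\bar\varepsilon/\varepsilon_l)$. Their contribution is at most
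$$Ch_TD^2\sum_l\frac{\big(\iota+\log_2^+(\bar\varepsilon/\varepsilon_l)\big)^2}{\varepsilon_l}\min\Big(1,\frac{\varepsilon_l^2}{\bar\varepsilon^2}\Big)\lesssim\frac{h_TD^2\iota^2}{\bar\varepsilon}.$$
The cost is $O(\iota^2\eta_0)$.

Adding all the costs proves Theorem 1. ∎

### 4.3 Lower Bounds

Both lower bounds use instances with $K=1$, $I=8$, $\bar w=1$ and the single price $\log3$.

**Theorem 2 (Minimax lower bound).** Let $D\ge5$, $\Lambda\ge1$, $T\ge1$ and $m^*\in[3/4,5/4]$. For every policy, there is an instance with this value of $m^*$ on which
$$\mathcal R^\pi(T)\ge c\min\Big\{1,\ D\sqrt{\frac H{\Lambda L}}+\frac DL\Big\}.$$

**Remark 3.** The policy in Theorem 2 may know $m^*$. When $m^*\ge1$, the bound does not tend to zero with $T$. No policy can therefore guarantee a vanishing relative loss in a critical or growing market.

When $\eta$ is large, Theorem 2 says only that a constant fraction is lost. The next theorem describes how much remains.

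**Theorem 3 (Exponential loss at small inflow).** Let $0<\gamma\le c$, and consider the instances with $2\gamma\le\log m^*\le3\gamma$. Put
$$\Xi=\gamma D+D^2/\Lambda,\qquad\Xi'=1+\Xi\log^2(D/\gamma).$$

(i) Let $D\ge C$ and $\Lambda\ge1$. For every $T$ and every policy, some such instance has
$$\mathrm{Rev}^\pi/\mathrm{OPT}\le C\exp\big(-c\min\{\Xi,\ D,\ \gamma T\}\big).$$

(ii) Let $\Lambda\ge C$. There is a policy, independent of $T$ and $\gamma$, such that on every such instance
$$\mathrm{Rev}^\pi/\mathrm{OPT}\ge\exp(-C\Xi')\qquad\text{for all }T\ge C\Xi'/\gamma.$$

**Remark 4.** For $\Lambda\ge D$ we have $\Xi\le2D$, so the exponents match up to logarithms at long horizons. In the hard instances, an uninformed seller is subcritical and has an audience of order $\Lambda/\gamma$. Finding an action that grows takes about $D^2/\gamma^2$ observations, or $D^2/(\Lambda\gamma)$ periods. Meanwhile, the optimal policy's audience grows by a factor $\exp(\Theta(D^2/\Lambda))$.

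## 5. Conclusion

When buyers generate future traffic, the cost of learning changes at reproduction number one. Below that point, a long horizon makes the relative loss negligible. At and above it, the loss persists and is governed by $D^2/\Lambda$ and $D(m^*-1)$. A seller can keep nearly all revenue when both are small, and may keep exponentially little when either is large.

These results are statistical. The policy searches over exponentially large nets, and the constants depend on the model bounds. We have assumed fixed features and observed referrals. Efficient implementation, changing features and unobserved audiences remain open.

# Electronic Companion

## EC.1 Proof of Lemma 1

(a) Induction gives $g_-h_s\le V_s\le g_+h_s$ and $\mathbb EW_t\le\Lambda h_t$. We have $|m^*-1|\lesssim1/H$, and $|m^*-1|\ge1/H$ if $H<T$. This gives $h_s\asymp\min(s,H)$ for $s\le L$.

For $t\le\lceil L/2\rceil$,
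$$h_T=h_{t-1}+(m^*)^{t-1}h_{T-t+1}\lesssim h_{T-t+1}.$$
Hence $\sum_{s\le T}h_s\gtrsim Lh_T$. The reverse bound is trivial if $L=T$, and otherwise follows from $h_{T-t}\le(m^*)^{-t}h_T$. Finally,
$$h_th_{T-t}=\sum_{i<t}(m^*)^ih_{T-t}\le\sum_{i<t}h_{T-t+i}\le\sum_{s\le T}h_s.$$

(b) Using $a_s^*$ in the recursion for $V_{s+2}$ gives $G_{s+1}\ge m(a_s^*)G_s$. The recursion is $m^*$-Lipschitz, so $G_{s+1}\le m^*G_s$. Since $G_0>0$, all $G_s$ are positive. The identity
$$G_s=\max_ag(a)(1+\kappa(a)V_s)$$
then forces $\beta_s>0$ and $g_-\beta_s\le G_s\le g_+\beta_s$. The claims follow.

(c) The first claim holds because $g\asymp1$, and $\omega_s$ decreases because $V_s$ increases. If $\kappa^*<0$, then $\omega_s+|\kappa^*|=1/V_s$, and (a) applies. Otherwise the sum is $2\kappa^*+1/V_s$. Its second term has order $1/s$ for $s\le H$ and is $O(1/H)$ afterwards. Its first term is $O(1/H)$, and has order $1/H$ if $H<T$.

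(d) Both claims follow from $m(a)+ug(a)=1+g(a)(\kappa^*+u-\mathrm{gap}(a))$. ∎

## EC.2 Proof of Lemma 2

The first claim is an elliptical potential argument (Abbasi-Yadkori et al. 2011). Work on the range of $Q$, and let $\Sigma=\sum\alpha_t$. Feeding an unresolved action multiplies $\det\Gamma$ by at least $1+\alpha_t\ge2^{\alpha_t}$. Since $M(a)\preceq DQ$,
$$\Sigma\le D\log_2(1+8D\Sigma\bar r^2/r^2).$$
This implies $\Sigma\le J$.

The second claim uses a standard likelihood argument (Barron and Cover 1991). The intensities $\nu_{w,a}(o)$ lie between positive constants. They are Lipschitz functions of the indices $\theta^\top x$, $v^\top z_j$ and $\psi^\top y$. Conversely, these indices equal
$$\log\sum_o\nu(o),\qquad p_j+\log\frac{\sum_b\nu(j,b)}{\nu(0)},\qquad\log\frac{\nu(j,1)}{I\nu(j,0)}.$$
Hence $\sum_o(\nu_{w,a}(o)-\nu_{w^*,a}(o))^2\asymp|w-w^*|_a^2$.

The kept counts of period $t$ are independent Poisson variables with means $B\alpha_t\nu_{w^*,a_t}(o)$. Let $\ell_t(w)$ be their log-likelihood ratio against $w^*$. The Poisson generating function gives
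$$\log\mathbb E_te^{\ell_t(w)/2}=-\frac{B\alpha_t}2\sum_o(\sqrt{\nu_w}-\sqrt{\nu_{w^*}})^2,\qquad\log\mathbb E_te^{-\ell_t(w)}=B\alpha_t\sum_o\frac{(\nu_w-\nu_{w^*})^2}{\nu_w}.$$

Put $R(w)=\sum_t\alpha_t|w-w^*|_{a_t}^2$, and let $w^\circ\in\mathcal N$ be nearest to $w^*$. Apply Ville's inequality and a union bound. With probability at least $1-\delta'$, at all times and for all $w\in\mathcal N$,
$$\tfrac12\sum_t\ell_t(w)+cBR(w)\le\log\frac{2|\mathcal N|}{\delta'},\qquad-\sum_t\ell_t(w^\circ)\le CBR(w^\circ)+\log\frac2{\delta'}.$$

The volume bound gives $\log|\mathcal N|\lesssim J$. Since $\hat w$ has likelihood at least that of $w^\circ$,
$$R(\hat w)\le CJ\|w^\circ-w^*\|_{\mathcal C}^2+C\frac{J+\log(1/\delta')}B\le\frac{r^2}2,$$
by the choice of the net spacing and of $B$.

As $\|\hat w-w^*\|_{\mathcal C}\le2\bar r$, the initial matrix contributes at most another $r^2/2$. Thus $(\hat w-w^*)^\top\Gamma(\hat w-w^*)\le r^2$, which proves the claim for every resolved action. ∎

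## EC.3 Proof of Lemma 3

(a) Both $X_t$ and $Y_t=(m^*)^{T-t}W_t+\Lambda h_{T-t}$ are nonnegative supermartingales. They start at $\mathrm{OPT}$ and $\Lambda h_T$. By (1) and Lemma 1(a), their martingale parts have variances at most
$$C\Lambda\sum_th_th_{T-t}^2\lesssim\frac{\mathrm{OPT}^2}\Lambda\qquad\text{and}\qquad C\Lambda\sum_{t<T}(m^*)^{2(T-t-1)}h_t\lesssim\Lambda h_T^2.$$
A supermartingale is at most its initial value plus its martingale part. Doob's $L^2$ inequality gives both bounds. The bound on $W_t$ is the case $T=t$.

(b) Write $W=W_t$. The first claim follows from $W-\phi_B(W)=WB/(W+B)$.

Let $\bar W=\Lambda+mW$. Since $W\ge\Lambda$, we have $\bar W\asymp W$. From $\phi_B(x)=x-B+B^2/(x+B)$,
$$\mathbb E_t\phi_B(W_{t+1})-\phi_B(\bar W)=\mathbb E_t\frac{B^2(W_{t+1}-\bar W)^2}{(\bar W+B)^2(W_{t+1}+B)}\lesssim\frac{BW}{(\bar W+B)^2}\lesssim\alpha.$$
Next, $\phi_B'(x)\le\min(1,2x/B)$ gives $\phi_B(\bar W)-\phi_B(mW)\lesssim\Lambda\alpha$. Finally,
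$$\phi_B(mW)-m\phi_B(W)=\frac{m(m-1)W^2B}{(mW+B)(W+B)}\le(m-1)_+\alpha B.$$
Add the three bounds and use $\Lambda\ge1$. ∎

## EC.4 Proof of Lemma 4

Let $E_i=V_i-\underline V_i\ge0$. Using $a_i^*$ in the recursion for $\underline V_{i+1}$, together with Lemma 1(b), gives
$$E_{i+1}\le\frac{G_{i+1}}{G_i}E_i+2r_l(1+V_i),\qquad l=l(a_i^*).$$

For $1\le i<s$ we have $\mathrm{gap}(a_i^*)\le\omega_i$ and $\varepsilon_k\le\omega_i$. By (5), $\varepsilon_l\le2\omega_i$. Therefore
$$r_l(1+V_i)\le Cc_0\zeta\sqrt{\beta_i(\beta_i+|\kappa^*|V_i)},$$
with $C$ independent of $c_0$. This also holds for $i=0$.

The factor $\beta_i+|\kappa^*|V_i$ equals $1$ if $\kappa^*<0$ and is at most $2\beta_i$ otherwise. Dividing the recursion by $G_{i+1}$ and summing gives
$$E_s\le Cc_0\zeta\beta_s\sum_{i<s}\max(1,\beta_i^{-1/2}). \tag{13}$$

*Case $\kappa^*<0$.* By Lemma 1(b), the sum in (13) is $O(\beta_s^{-1/2}h_s)$. So $E_s/V_s\le Cc_0\zeta\sqrt{\beta_s}$.

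For $s\ge2$, (6) gives $\beta_{s-1}=\omega_{s-1}/(\omega_{s-1}+|\kappa^*|)\gtrsim\zeta^2$, and $\beta_0=1$. Thus $\beta_s\gtrsim\zeta^2$. For small $c_0$ we obtain $\chi_s\le\min(\zeta\sqrt{\beta_s},\beta_s)$. This proves (i), and shows that
$$\kappa^*+1/\underline V_s=\omega_s+\chi_s/V_s\le2\omega_s.$$

*Case $\kappa^*\ge0$.* Now (13) gives $E_s/V_s\le Cc_0\zeta s\omega_s\le\zeta(1+s/H)$. In particular, $\underline V_s\ge V_s/2\gtrsim s$ for $s\le H$.

If $s>H$, then $\kappa^*\gtrsim1/H$ and $\varepsilon_k\le\omega_{s-1}\lesssim1/H$. An action of gap zero lies in $\mathcal A_k$ and has
$$\underline m\ge1+g_-\kappa^*-2c_0\varepsilon_k\ge1+c/H.$$
Hence $\underline V_s\ge(1+c/H)^{s-H}\underline V_H$. This proves (ii). Together with Lemma 1(c), it gives $\kappa^*+1/\underline V_s\lesssim\omega_s$.

In both cases, (iii) follows from $\hat\omega_s\le\kappa^*+1/\underline V_s+2r_k$ and $2r_k\le\varepsilon^\#$. ∎

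## EC.5 Proof of Theorem 2

Let $d=D-3$. Take $z$ and $y$ to be the scalar $0$, and $\theta\in\mathbb R^{d+1}$. A visitor buys with probability $1/4$, and a buyer leaves four contacts on average. Thus $m=\lambda$ and $g=m\log(3)/4$. Only the arrival counts are informative. By Lemma 1(a),
$$\Delta_t=V_{s+1}\Big(1-\frac{m(a_t)}{m^*}\Big)\gtrsim h_T\Big(1-\frac{m(a_t)}{m^*}\Big)\qquad\text{for }t\le t_0:=\lceil L/2\rceil. \tag{14}$$

**Case I: the term $\eta_0$.** We adapt the hypercube argument (Lattimore and Szepesvári 2020, Chapter 24) to a random audience. Index the products by $a\in\{\pm1\}^d$, with $x(a)=(1,a/\sqrt d)$. Let $\epsilon=c'\min(\eta_0,1)/H$, where $c'\le1$ is chosen below. For $\sigma\in\{\pm1\}^d$, put
$$\theta_\sigma=\Big(\log m^*-\frac\epsilon2,\ \frac{\epsilon\sigma}{2\sqrt d}\Big).$$
Then $\|\theta_\sigma\|\le1$ and $m_\sigma(a)=m^*\exp(-\epsilon\,\#\{i:a_i\ne\sigma_i\}/d)$.

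Let $N=\sum_{t\le t_0}W_t$. Every action has $m\ge e^{-C/H}$, so $\mathbb EW_t\gtrsim\Lambda\min(t,H)$ and $\mathbb EN\gtrsim\Lambda HL$. Lemma 3(a) gives $\|N\|_{L^2}\lesssim\Lambda HL$. By the Paley–Zygmund inequality, there are $N_0\asymp\Lambda HL$ and a constant $p_0>0$, independent of $c'$, such that $\mathbb P_\sigma(N\ge N_0)\ge p_0$ for every $\sigma$.

Suppose $\sigma$ and $\sigma'$ differ only in coordinate $i$. The Kullback–Leibler divergence between their laws up to $t_0$ is at most $C(\epsilon/d)^2\mathbb EN\le Cc'^2$. For small $c'$, Pinsker's inequality bounds the total variation distance by $p_0/2$.

Let $N_i^\pm$ be the part of $N$ shown products with $a_i=\pm1$. On $\{N\ge N_0\}$, one of the two is at least $N_0/2$. Therefore
$$\mathbb P_\sigma(N_i^{-\sigma_i}\ge N_0/2)+\mathbb P_{\sigma'}(N_i^{-\sigma'_i}\ge N_0/2)\ge p_0/2.$$
Average over $i$ and $\sigma$, and use (14). Some $\sigma$ has regret at least $ch_T\epsilon N_0$. Its relative regret is at least $c\epsilon H\asymp\min(\eta_0,1)$.

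**Case II: the term $D/L$.** Take $d$ products with $x(j)=(1,e_j)$. Instance $i$ has $\theta=(\log m^*-\frac12,\frac12e_i)$, which has norm at most $1$. Product $i$ has reproduction number $m^*$, and the others have $m^*e^{-1/2}$.

Let $t_1=\lceil\min(d,L)/2\rceil\le2d/3$. Run the policy on the instance in which every product has reproduction number $m^*e^{-1/2}$. Some product $i$ is not offered in the first $t_1$ periods with probability at least $1/3$. This event has the same probability under instance $i$.

By (14) and $W_t\ge\Lambda$, instance $i$ has regret at least $ct_1\Lambda h_T$. Its relative regret is at least $c\min(1,D/L)$. The larger of the two cases proves the theorem. ∎

## EC.6 Proof of Theorem 3(i)

Keep the products of Case I. As in Rusmevichientong and Tsitsiklis (2010), we use a Gaussian prior. Draw $\xi\sim N(0,\mathrm{Id}_d)$ and let $\theta=(-\gamma,4\gamma\xi/\sqrt d)$, so that
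$$\log m_\xi(a)=-\gamma+4\gamma\langle\xi,a\rangle/d.$$
Call $\xi$ *good* if $\|\xi\|^2\le2d$ and $3d/4\le\|\xi\|_1\le d$. For large $d$, this has probability at least $1/2$. For small $\gamma$, a good $\xi$ gives an admissible instance with $2\gamma\le\log m^*\le3\gamma$.

Define
$$t_0=\lfloor c_2\min\{\Xi,D,\gamma T\}/\gamma\rfloor,\qquad N_t=\sum_{i\le t}W_i,\qquad\bar N=C_3\Lambda t_0/\gamma,$$
where $C_3$ is large and then $c_2$ is small. We may assume $\gamma t_0\ge2$, since otherwise the claim is trivial. By the definition of $\Xi$,
$$t_0\le2c_2D\qquad\text{or}\qquad\gamma^2\bar N\le2C_3c_2D^2. \tag{15}$$

Let $\tau$ be the first $t$ with $N_t\ge\bar N$, capped at $t_0$. Let $\mathcal F$ be the seller's information just after choosing $a_\tau$. The average action $\bar a=\sum_{t\le\tau}W_ta_t/N_\tau$ is $\mathcal F$-measurable, and $\|\bar a\|\le\sqrt d$.

**Step 1: The seller learns little, except with exponentially small probability.** The posterior density of $\xi$ is proportional to $e^{-U}$, where
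$$U(\xi)=\tfrac12\|\xi\|^2+\sum_{t<\tau}\big(W_tm_\xi(a_t)-n_t\log m_\xi(a_t)\big)$$
and $n_t$ is the number of visitors. Since $N_{\tau-1}<\bar N$,
$$\nabla^2U\succeq\mathrm{Id},\qquad\mathrm{tr}\,\nabla^2U\le d+16\gamma^2\bar N\,m^*(\xi)/d.$$

Let $\bar\xi=\mathbb E[\xi\mid\mathcal F]$ and $v_{\mathcal F}=\mathbb E[\|\xi-\bar\xi\|^2\mid\mathcal F]$. Integrating by parts twice gives
$$2d=2\mathbb E[\langle\xi-\bar\xi,\nabla U\rangle\mid\mathcal F]\le v_{\mathcal F}+\mathbb E[\|\nabla U\|^2\mid\mathcal F]=v_{\mathcal F}+\mathbb E[\mathrm{tr}\,\nabla^2U\mid\mathcal F].$$
Also $v_{\mathcal F}\ge d-t_0$, because the posterior is standard normal in the directions orthogonal to the actions played.

Now $\|\bar\xi\|^2=\mathbb E[\|\xi\|^2\mid\mathcal F]-v_{\mathcal F}$. In either case of (15), it follows that
$$\|\bar\xi\|^2\le\mathbb E[F\mid\mathcal F],\qquad F=\|\xi\|^2-d+Cc_2d\,(1+m^*(\xi)).$$

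For small $c_2$, we have $F\le d/512$ whenever $\|\xi\|^2\le(1+2^{-10})d$. The latter event fails with probability at most $e^{-cd}$. Moreover, $\mathbb EF^2\lesssim d^2$, since $m^*(\xi)\le e^{\|\xi\|/\sqrt d}$. The inequalities of Markov, Jensen and Cauchy–Schwarz give
$$\mathbb P(\|\bar\xi\|^2>d/256)\le\frac{512}d\,\mathbb E(F-d/512)_+\le Ce^{-cd}.$$

Under a density $e^{-U}$ with $\nabla^2U\succeq\mathrm{Id}$, a $1$-Lipschitz function deviates from its mean by $r$ or more with probability at most $2e^{-r^2/4}$ (Wainwright 2019, Theorem 3.16). Apply this to $\langle\xi,\bar a\rangle/\sqrt d$ with $r=\sqrt d/16$. We obtain
$$\mathbb P(\langle\xi,\bar a\rangle>d/8)\le Ce^{-cd}\le Ce^{-\gamma t_0}. \tag{16}$$

**Step 2: The audience stalls.** For good $\xi$, we have $|\log m|\le5\gamma$ and $m-1\le\log m+25\gamma^2$. If $\langle\xi,\bar a\rangle\le d/8$ and $\gamma\le1/100$, then
$$\sum_{t\le\tau}W_t(m(a_t)-1)\le-\gamma N_\tau/4.$$
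Let $M_\tau=\sum_{t\le\tau}(Z_t-m(a_t)W_t)$. On the same event,
$$0\le W_{\tau+1}-W_1\le\Lambda t_0-\gamma N_\tau/4+M_\tau.$$

Given $\xi$, the increments of $M$ are centered compound Poisson variables with jumps at most $8$. Their conditional log-moment generating functions at $b\in[0,1]$ are at most $Cb^2W_t$. Ville's inequality with $b=c\gamma$ gives $M_\tau\le\gamma N_\tau/8+Ct_0$, except with probability $e^{-\gamma t_0}$.

When both events hold, $N_\tau\le8(\Lambda+C)t_0/\gamma<\bar N$, and so $\tau=t_0$. By (16), some good $\xi$ therefore satisfies
$$\mathbb P_\xi(N_{t_0}\ge\bar N)\le Ce^{-\gamma t_0}.$$

**Step 3: The delay is never recovered.** Fix this $\xi$. Lemma 3(a) gives $\|N_{t_0}\|_{L^2}\lesssim\Lambda(m^*)^{t_0}/\gamma^2$. Since $(m^*)^{t_0}\ge e^{2\gamma t_0}$, Cauchy–Schwarz yields
$$\mathbb EN_{t_0}\le\bar N+Ce^{-\gamma t_0/2}\|N_{t_0}\|_{L^2}\lesssim\Lambda(m^*)^{t_0}e^{-\gamma t_0/2}/\gamma^2.$$
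Hence some $t\in(t_0-1/\gamma,t_0]$ has $\mathbb EW_t\lesssim\Lambda(m^*)^te^{-\gamma t_0/2}/\gamma$. For every $t'\ge t$, (1) gives
$$\mathbb EW_{t'}\le(m^*)^{t'-t}(\mathbb EW_t+\Lambda/\gamma)\lesssim\Lambda(m^*)^{t'}e^{-\gamma t_0/2}/\gamma.$$
Thus $\mathrm{Rev}^\pi\le g_+\mathbb EN_T\lesssim\Lambda(m^*)^Te^{-\gamma t_0/2}/\gamma^2$. Since $\mathrm{OPT}\asymp\Lambda(m^*)^T/\gamma^2$, the claim follows. ∎

## EC.7 Proof of Theorem 3(ii)

Run Stage 1 forever, with $m$ in place of $\kappa$, $r_l=\varepsilon_l/4$ and $\delta_l=(l+9)^{-2}$. Every level has the same $J\lesssim D\log(2D)$, and $B_l\lesssim(J+\log(l+9))/\varepsilon_l^2$. Until a tracker fails, periods at level $l$ satisfy $m^*-m(a_t)\le3\varepsilon_l$.

We analyze an auxiliary process that switches to a true maximizer of $m$ at the first failure. It agrees with the actual process with probability at least $7/8$.

**Step 1: The levels with $\varepsilon_l>\gamma$ end quickly.** Apply Lemma 3(b) with $B=\Lambda/\varepsilon_l$, and put $\bar\phi(x)=x-\phi_B(x)\in[0,B]$. During level $l$ we have $|m(a_t)-1|\lesssim\varepsilon_l$. Hence
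$$\mathbb E_t\bar\phi(W_{t+1})\ge\bar\phi(W_t)+\Lambda-C\Lambda\min(1,W_t/B).$$
By Lemma 2, the minima sum to at most $J(1+B_l/B)$ over the level. By optional stopping, its expected duration is at most $1/\varepsilon_l+CJ(1+\varepsilon_lB_l/\Lambda)$.

Let $\tau$ be the first period after these levels have ended or a failure has occurred. Summing the durations gives $\gamma\,\mathbb E\tau\lesssim\Xi'$.

**Step 2: Little growth is lost afterwards.** Let $\gamma'=m^*-1\asymp\gamma$, and define
$$U_t=1+\gamma'W_t/\Lambda,\qquad b_t=(m^*-m(a_t))(1-1/U_t).$$
By (1), $\mathbb E_tU_{t+1}=(m^*-b_t)U_t$ and $\mathrm{Var}_tU_{t+1}\lesssim\gamma U_t/\Lambda$.

For $x,\bar x\ge1$, the first-order Taylor remainder of $\log x$ at $\bar x$ is $O(\bar x^{-3/2}(x-\bar x)^2)$. That of $x^{-1/2}$ is $O(\bar x^{-2}(x-\bar x)^2)$. Both bounds follow by treating $x\ge\bar x/2$ and $x<\bar x/2$ separately. For $t\ge\tau$ and $\Lambda\ge C$, we obtain
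$$\mathbb E_t\log U_{t+1}\ge\log U_t+\log m^*-Cb_t-C\gamma U_t^{-1/2}, \tag{17}$$
$$\mathbb E_tU_{t+1}^{-1/2}\le(1-c\gamma)U_t^{-1/2}+Cb_t. \tag{18}$$

Put $S_1=\gamma\,\mathbb E\sum_{\tau\le t<T}U_t^{-1/2}$ and $S_2=\mathbb E\sum_{\tau\le t<T}b_t$. Summing (18) gives $S_1\lesssim1+S_2$.

After a failure, $b_t=0$. Before it, $b_t\le3\varepsilon_l\gamma'W_t/(\Lambda U_t)\le3\varepsilon_l$, where $\varepsilon_l\le\gamma$. Fix a small constant $c_3$ and split the periods contributing to $S_2$:

- Those with $W_t\ge B_l$ contribute at most $\sum_l3J\varepsilon_l\lesssim\gamma J$.
- Those with $\varepsilon_l\le c_3\gamma U_t^{-1/2}$ contribute at most $3c_3S_1$.
- The others have $1/U_t<\varepsilon_l^2/(c_3\gamma)^2$ and total audience at most $JB_l$ at level $l$. They contribute at most $C\sum_lJB_l\varepsilon_l^3/(c_3^2\gamma\Lambda)\lesssim\Xi'/c_3^2$.

For $c_3$ small enough, these bounds give $S_1+S_2\lesssim\Xi'$.

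**Step 3: Revenue.** Let $\ell=\log((m^*)^T/U_T)$. By $U_{\tau\wedge T}\ge1$, Step 1 and (17), we have $\mathbb E\ell\lesssim\Xi'$. Since $U_1=m^*$, we also have $\mathbb Ee^{-\ell}\le1$. Hence $\mathbb E\ell_+\lesssim\Xi'$.

By Markov's inequality, $\ell\le C\Xi'$ with probability at least $3/4$. For the actual process this holds with probability at least $1/2$. The policy does not depend on the horizon, so for every $t$,
$$\mathbb EW_t\ge\frac\Lambda{2\gamma'}\big((m^*)^te^{-C\Xi'}-1\big).$$

Sum this over $T/2\le t\le T$, where $T\ge C'\Xi'/\gamma$ for a large constant $C'$. Comparing with $\mathrm{OPT}\le g_+\Lambda\sum_{t\le T}(m^*)^t/\gamma'$ gives $\mathrm{Rev}^\pi/\mathrm{OPT}\ge e^{-C\Xi'}$. ∎
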